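# Nearly tight size–error bounds for affine convex surrogates of cubic regularization subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Yue and Zhou solve the cubic regularization subproblem through a convex surrogate built from an approximate minimum eigenvalue of the Hessian. The worst-case error in its optimal value is proportional to the eigenvalue error. We determine, up to logarithmic factors, what fraction of this error a larger surrogate can remove with the same eigenvalue information. We consider all convex surrogates whose feasible region is independent of the Hessian and gradient and whose objective is affine in them. Suppose that every instance in dimension $n$ can be written with $N$ linear matrix inequalities of order at most $k$, which may depend arbitrarily on the instance. We prove that the removable fraction is $O(t\log^4(2+1/t))$, where $t=(k\log n+\log N)/n$. Conversely, for $k\ge3$ and $N\ge n^3$, we construct a surrogate that removes a fraction $\Omega(\min\{1,(k+\log N)/n\})$. In particular, the surrogate of Jiang, Yue and Zhou is asymptotically optimal, including its leading constant, among all second-order cone surrogates of size $2^{o(n)}$ in this class.

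## 1 Introduction

Cubic regularization methods [18, 5] minimize a smooth non-convex function by repeatedly solving problems of the form
$$f^*(A,b):=\min_{x\in\mathbb R^n}\ \frac12x^TAx+b^Tx+\frac\rho3\|x\|^3, \tag{CRS}$$
where $A$ is symmetric and $\rho>0$. Jiang, Yue and Zhou [12] showed that (CRS) becomes a convex problem in $n+1$ variables once the minimum eigenvalue $\lambda_1=\lambda_1(A)$ is known. Their reformulation follows earlier ones for the trust region subproblem [9, 11, 23] and was developed further in [13].

In practice one only has an estimate $\theta\le0$ with $\lambda_1\le\theta\le\lambda_1+\epsilon$. With $\mu=\epsilon-\theta$, the method of [12] then solves
$$\min_{x,y}\ \frac12x^T(A+\mu I)x+b^Tx+\frac\rho3y^{3/2}-\frac\mu2y\quad\text{subject to}\quad\|x\|^2\le y, \tag{SP}$$
where we omit a redundant lower bound on $y$. The optimal value of (SP) can fall short of $f^*$ by as much as
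$$\Delta:=\frac{\mu^3-(\mu-\epsilon)^3}{6\rho^2}\ \ge\ \frac{\theta^2\epsilon}{2\rho^2}.$$
The eigenvalue must therefore be computed about as accurately as the subproblem is to be solved. In the hard-case experiments of [12], this computation takes most of the running time.

At the other extreme, the semidefinite relaxation of (CRS) is exact without any eigenvalue information, but it contains a matrix inequality of order $n+1$. This raises the question of whether a tractable model between the two tolerates a cruder eigenvalue. Such a model could use extra variables, second-order cones, perspective terms or small semidefinite blocks.

Existing lower bounds do not answer this question. Query bounds for eigenvectors and non-convex quadratics [20, 4] count matrix-vector products and do not restrict convex models. The closest results concern extension complexity. Following Braun et al. [3], Fawzi [8] proved that constant-factor polyhedral approximations of the unit-trace positive semidefinite matrices have size $\exp(\Omega(\sqrt n))$. Song and Parrilo [21] obtained $\exp(\Omega(\min\{\sqrt n,n/k\}))$ for blocks of order $k$. These bounds, like those for constraint satisfaction problems [16, 15], concern linear objectives over one lifted set fixed in advance. Problem (SP) lies outside that setting, because its conic description changes with $A$. This freedom matters: with $2n+2$ blocks of order two, (SP) has arbitrarily small error as $\epsilon\to0$.

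In this paper we allow that freedom. We keep two features of (SP): given $\theta$ and $\epsilon$, the feasible region is independent of $(A,b)$, and the objective is affine in $(A,b)$. Let $\alpha^*(n,k,N)$ be the largest fraction of $\Delta$ that such a convex surrogate can remove if each instance has some description by $N$ blocks of order at most $k$. We prove that
$$c\min\Big\{1,\frac{k+\log N}{n}\Big\}\ \le\ \alpha^*(n,k,N)\ \le\ Ct\log^4\Big(2+\frac1t\Big),\qquad t=\frac{k\log n+\log N}{n}, \tag{1}$$
with absolute constants $c,C>0$. The left inequality requires $k\ge3$ and $N\ge n^3$ (Theorem 2.3). The right one holds for all $k$ and $N$ (Theorem 3.4). Thus removing even one percent of the error takes either $2^{\Omega(n)}$ blocks or a block of order $\Omega(n/\log n)$. These results concern the optimal values of convex models. They are not running-time bounds for arbitrary algorithms.

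The upper bound in (1) rests on two observations. First, a small conic description of an instance associated with a direction $v$ cannot resolve a random direction $h\perp v$. It therefore accepts certain signed combinations of feasible points at low cost. Second, there is one such combination that the unrelated descriptions for $v$ and for $h$ both accept. Since the objective is affine in $A$, the cost is a quadratic form in the direction, so it is also small in the direction $h+v$. A substantial improvement over (SP) would force it to be large there.

Signed combinations also underlie the pseudo-densities of [16]. Our Gaussian estimate is inspired by Chakrabarti and Regev [6]. They showed that most projections of a large set resemble mixtures of shifted Gaussians, and they used an auxiliary distribution to pay for large shifts. We need a pointwise estimate at a much finer scale.

Section 2 defines the class of surrogates and gives the construction. Section 3 proves the upper bound in (1), and Section 4 concludes. The Gaussian estimate is proved in Appendix A.

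## 2 Convex surrogates

Throughout, $n\ge3$, $\rho>0$ and $0<\epsilon\le\mu$ are fixed. We write $\langle A,X\rangle=\operatorname{tr}(AX)$, and $C$ denotes absolute constants that may change from line to line. The matrices consistent with the eigenvalue estimate form the set
$$\mathcal A=\{A=A^T:\ -\mu\le\lambda_1(A)\le-\mu+\epsilon\}.$$

A *surrogate* is a family of problems
$$V(A,b)=\inf_{z\in K}F(A,b,z),\qquad A\in\mathcal A,\ b\in\mathbb R^n,$$
with the following properties:

- $K$ is a nonempty convex subset of a finite-dimensional space and does not depend on $(A,b)$.
- $F$ is real-valued and affine in $(A,b)$, and it is convex in $z$ whenever $A\in\mathcal A$.

Both $K$ and $F$ may depend on $n,\rho,\mu,\epsilon$. Some restriction on the dependence on $A$ is necessary, since otherwise one could take $F=f^*(A,b)$.

The surrogate has *size* $(k,N)$ if, for each instance, the epigraph $\{(z,t):z\in K,\ t\ge F(A,b,z)\}$ is a projection of a set defined by linear equations and at most $N$ linear matrix inequalities of order at most $k$. These may depend on $(A,b)$ in any way. A second-order cone of dimension $m$ costs $O(m)$ blocks of order two.

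The *gap* of a surrogate is the length of the shortest closed interval containing all the errors $f^*(A,b)-V(A,b)$. Its *gain* is $1-\text{gap}/\Delta$, and $\alpha^*(n,k,N)$ is the supremum of the gains of surrogates of size $(k,N)$.

We first record an estimate that covers both (SP) and our construction.

**Lemma 2.1.** *Let $A\in\mathcal A$ and $\alpha\in[0,1]$. If $X\succeq xx^T$, $\|x\|^2\le y$ and $\operatorname{tr}X\ge\alpha y$, then*
$$\frac12\langle A+\mu I,X\rangle+b^Tx+\frac\rho3y^{3/2}-\frac\mu2y\ \ge\ f^*(A,b)-(1-\alpha)\Delta. \tag{2}$$

*Proof.* Put $\eta=\lambda_1+\mu\in[0,\epsilon]$, $q=\frac12x^T(A-\lambda_1I)x+b^Tx$ and $t_0=\max\{\|x\|^2,\alpha y\}\in[\alpha y,y]$. The exact reformulation [12, Theorem 2.1], which is trivial when $\lambda_1=0$, states that
$$f^*=\min_{\|x'\|^2\le y'}\ \frac12x'^T(A-\lambda_1I)x'+b^Tx'+\frac\rho3y'^{3/2}+\frac{\lambda_1}2y'.$$
Hence $f^*\le q+\psi(t_0)$, where $\psi(t)=\min_{y'\ge t}\{\frac\rho3y'^{3/2}+\frac{\lambda_1}2y'\}$ is convex. The left side of (2) is at least $q+\frac\eta2t_0+\frac\rho3y^{3/2}-\frac\mu2y$. It is therefore at least $f^*-E(t_0)$, where
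$$E(t)=\psi(t)-\frac\eta2t-\frac\rho3y^{3/2}+\frac\mu2y.$$
The function $E$ is convex, $E(y)\le0$, and $E(0)\le(\mu^3-(\mu-\eta)^3)/(6\rho^2)\le\Delta$. Thus $E(t_0)\le(1-\alpha)\Delta$. ∎

**Theorem 2.2.** *Problem (SP) is a surrogate of size $(2,2n+2)$ whose gap is exactly $\Delta$.*

*Proof.* The constraint and the quadratic term are sums of $n$ squares and take $n$ blocks each. For $y\ge0$, the inequality $y^{3/2}\le t$ is described by the two blocks expressing $y^2\le tu$ and $u^2\le y$.

Taking $y=\|x\|^2$ gives $V\le f^*$, and Lemma 2.1 with $\alpha=0$ gives $V\ge f^*-\Delta$. For $b=0$ we have $V=-\mu^3/(6\rho^2)$ and $f^*=\lambda_1^3/(6\rho^2)$, so both bounds are attained. ∎

Problem (SP) charges no curvature for the slack $y-\|x\|^2$. We can charge for part of it by replacing $xx^T$ with a Nyström approximation [24] of a second-moment matrix, using a disjunction [1] to select the columns.

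Let $U_1,\dots,U_m\in\mathbb R^{n\times r}$ have orthonormal columns and satisfy
$$\max_l\|U_l^Tx\|^2\ge\alpha\|x\|^2\qquad\text{for all }x. \tag{3}$$
We introduce variables $t_l\in\mathbb R$, $x_l\in\mathbb R^n$ and $W_l\in\mathbb R^{n\times r}$, and write
$$T_l=\begin{pmatrix}t_l&x_l^TU_l\\U_l^Tx_l&U_l^TW_l\end{pmatrix},\qquad Y_l=(x_l\ \ W_l),\qquad X_l=Y_lT_l^\dagger Y_l^T,$$
where $\dagger$ denotes the pseudoinverse. With $x=\sum_lx_l$ and $X=\sum_lX_l$, consider
$$\begin{aligned}\inf\quad&\frac12\langle A+\mu I,X\rangle+b^Tx+\frac\rho3y^{3/2}-\frac\mu2y\\ \text{subject to}\quad&T_l=T_l^T\succeq0,\quad\operatorname{range}Y_l^T\subseteq\operatorname{range}T_l\quad(l=1,\dots,m),\\&\sum_lt_l=1,\quad\|x\|^2\le y,\quad\alpha y\le\sum_l\operatorname{tr}(U_l^TW_l).\end{aligned} \tag{NP}$$

**Theorem 2.3.** *Under (3), problem (NP) is a surrogate of size $(r+2,\,2mn+n+2)$, and $f^*-(1-\alpha)\Delta\le V\le f^*$. Consequently, the left inequality in (1) holds for $k\ge3$ and $N\ge n^3$.*

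*Proof.* The objective is affine in $(A,b)$. Write $A+\mu I=\sum_{i=1}^na_ia_i^T$. By the Schur complement, on the feasible region the inequality $a_i^TX_la_i\le t_{li}$ is equivalent to
$$\begin{pmatrix}T_l&Y_l^Ta_i\\a_i^TY_l&t_{li}\end{pmatrix}\succeq0.$$
The same blocks, with coordinate vectors in place of the $a_i$ and free corner entries, express $T_l\succeq0$ and the range condition. The other terms take $n+2$ blocks. This proves convexity and the size bound.

Given $x$, choose $l$ attaining the maximum in (3). Set $t_l=1$, $x_l=x$, $W_l=xx^TU_l$ and $y=\|x\|^2$, and set the other variables to zero. This point is feasible and has $X=xx^T$, so $V\le f^*$.

Now take any feasible point. The matrix $\left(\begin{smallmatrix}t_l&x_l^T\\x_l&X_l\end{smallmatrix}\right)$ is a principal submatrix of $\left(\begin{smallmatrix}T_l&Y_l^T\\Y_l&X_l\end{smallmatrix}\right)\succeq0$. Summing over $l$ gives $X\succeq xx^T$. Since $U_l^TY_l$ consists of the last $r$ rows of $T_l$, we have $U_l^TX_lU_l=U_l^TW_l$. Hence $\operatorname{tr}X\ge\alpha y$, and Lemma 2.1 applies.

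For the last claim we use two families. The $n$ coordinate subspaces given by cyclic intervals of length $r=\min\{k-2,n\}$ satisfy (3) with $\alpha=r/n$ and need at most $3n^2$ blocks.

For the second family, let $r=1$. In the unit sphere of each cyclic interval of length $j\le n$, take a $1$-net with at most $3^j$ points. (Encoding a vector by a weakly correlated member of a fixed family is an idea of Raz [19].) Unit vectors at distance at most $1$ have inner product at least $1/2$, so (3) holds with $\alpha=j/(4n)$. This needs at most $3^{j+1}n^2$ blocks. Since $N/n^2\ge N^{1/3}$, every integer $1\le j\le\min\{n,\frac13\log_3N-1\}$ is allowed. Taking the better family proves the claim. ∎

## 3 Size needed to improve on (SP)

### 3.1 A matrix-convex reformulation

We first extract from a surrogate a matrix-valued function that plays the role of $X$ in (NP). Let $\hat K=\{(\ell z,\ell):z\in K,\ \ell>0\}$, which is a convex cone.

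**Lemma 3.1.** *Let $n$ exceed a suitable absolute constant, and consider a surrogate of size $(k,N)$ and gain $\alpha\ge1/n$. There are a positively homogeneous map $\Phi$ on $\hat K$ and a linear map $M$ on its span, both with values in the symmetric $n\times n$ matrices, finitely many points $Z_i\in\hat K$, and a continuous partition of unity $(\chi_i)$ on the unit sphere, such that the following hold.*

1. *For every unit vector $v$, the function $\phi_v=v^T\Phi v$ is nonnegative and convex. The epigraph of $z\mapsto\phi_v(z,1)$ has a description with $N$ blocks of order at most $k$.*
2. *If $\chi_i(x)>0$, then $\Phi(Z_i)\preceq8nxx^T+n^{-2}I$.*
3. *We have $M\preceq\Phi$ on $\hat K$. On $\mathcal C=\operatorname{conv}\{Z_i\}$ we have $\operatorname{tr}M\ge\alpha n/7$, $\operatorname{tr}\Phi\le2n$ and $\|M\|_2\le2n$.*

*Proof.* After adding a constant to $F$, we may assume $f^*-(1-\alpha)\Delta\le V\le f^*$. Since $F$ is affine in $A$, we can write
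$$G(B,z):=\frac1\Delta\Big(F(\epsilon B-\mu I,0,z)+\frac{\mu^3}{6\rho^2}\Big)=c(z)+\langle B,\Psi(z)\rangle.$$
If $\lambda_1(B)=t\in[0,1]$, the same normalization turns $f^*$ into
$$\bar f(t)=\frac{\mu^3-(\mu-\epsilon t)^3}{\mu^3-(\mu-\epsilon)^3}\le3t,$$
and $\bar f(t)-1+\alpha\le\inf_KG(B,\cdot)\le\bar f(t)$. Taking $B=0$ shows that $c$ is convex and $c\ge-1$. Taking $B=I$ shows that $c+\operatorname{tr}\Psi\ge\alpha$.

Define $\Phi=\Psi+n^{-9}(c+\operatorname{tr}\Psi)I$. For a unit vector $v$,
$$v^T\Phi(z)v=n^{-9}G(I+n^9vv^T,z),$$
and the matrix $I+n^9vv^T$ has minimum eigenvalue $1$. Extending $\Phi$ and $c$ to $\hat K$ by positive homogeneity gives the first claim.

Next fix a unit vector $x$ and let $B=\frac\alpha6I+n^5(I-xx^T)$. Since $\inf_K G(B,\cdot)\le\alpha/2$, there is a point $z_x$ in the relative interior of $K$ with $G(B,z_x)\le2\alpha/3$. At this point put $p=\operatorname{tr}\Psi$ and $r=\langle I-xx^T,\Phi\rangle\ge0$. Then
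$$c+\frac\alpha6p+n^5r\le\frac{2\alpha}3+n^{-3}(c+p).$$
The left side is at least $-1+\frac\alpha6(c+p)$, so $c+p\le24/\alpha\le24n$. For large $n$ it follows that
$$c+\frac\alpha6p+n^5r\le\frac{3\alpha}4. \tag{4}$$
Together with $c+p\ge\alpha$ and $c\ge-1$, this gives $p\ge\alpha/4$, $r\le2n^{-5}$ and $\operatorname{tr}\Phi(z_x)\le2p$.

Let $Z_x=\frac np(z_x,1)$. Since $\Phi(z_x)$ is positive semidefinite, it is bounded above by $2(x^T\Phi(z_x)x)xx^T+2rI$. Therefore
$$\operatorname{tr}\Phi(Z_x)\le2n,\qquad\Phi(Z_x)\preceq4nxx^T+16n^{-3}I.$$
Cover the sphere by finitely many open balls of radius $n^{-2}$ centered at unit vectors $x_i$. Let $(\chi_i)$ be a subordinate partition of unity and put $Z_i=Z_{x_i}$. The second claim follows from $x_ix_i^T\preceq2xx^T+2\|x-x_i\|^2I$.

Let $Z=(\ell z,\ell)\in\mathcal C$. Convexity of $c$ and (4) give $c(Z)\le\frac34\alpha\ell-\frac16\alpha n$. Hence
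$$\operatorname{tr}\Phi(Z)\ge\alpha\ell-c(Z)\ge\alpha n/6.$$

Let $\mathcal M$ be the convex set of linear maps $M$ with $M\preceq\Phi$ on $\hat K$. The entries of $\Phi$ are differences of convex functions. So $\Phi$ is locally Lipschitz and almost everywhere differentiable on the relative interior of $\hat K$, which contains $\mathcal C$. By convexity and homogeneity, each derivative belongs to $\mathcal M$ and agrees with $\Phi$ at its base point. It follows that $\sup_{M\in\mathcal M}\operatorname{tr}M(Z)=\operatorname{tr}\Phi(Z)$ on $\mathcal C$.

Since $\mathcal C$ is a polytope, the minimax theorem yields one $M\in\mathcal M$ with $\operatorname{tr}M\ge\alpha n/7$ on all of $\mathcal C$. Finally, on $\mathcal C$ both $\Phi$ and $\Phi-M$ are positive semidefinite with trace at most $2n$, so $\|M\|_2\le2n$. ∎

### 3.2 Slices in a random direction

Let $d\ge2$ and $s\ge2\log d$. We use the parameters
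$$\omega=\sqrt{s/d},\qquad L=\log(1/\omega),\qquad\tau=\sqrt{L/s},\qquad\sigma=C_0\omega L^2,$$
and assume $\omega\le\omega_0$. The absolute constants $C_0\ge1$ and $\omega_0>0$ are fixed in Appendix A. The latter is small enough that $L\ge3$ and $\sigma\le1$. Note that $\tau\le1/2$ and $\sigma^{-2}\le\omega^{-2}\le d$.

Let $a$ be a bounded continuous function on $\mathbb R^d$, possibly vector-valued, and write $\mathbb Ea$ for its standard Gaussian mean. For a unit vector $h$, define
$$a_h(t)=\mathbb E\,a(th+g),\qquad\pi_h(a)=\mathbb E\,a\big(\iota\tau Rh+\sqrt{1-\tau^2}\,g'\big).$$
Here $g$ and $g'$ are standard Gaussian on $h^\perp$ and $\mathbb R^d$, the variable $R$ has the $\chi_d$ distribution, and $\iota$ is a uniform sign, all independent. Put
$$\mathcal D_ha=\frac{a_h(\sigma)-a_h(-\sigma)}{\sigma^2},\qquad\mathcal S_ha=a_h(0)+\omega^4\pi_h(a).$$
The next lemma, proved in Appendix A, says that the positive functional $\mathcal S_h$ usually dominates the signed functional $\mathcal D_h$, although the latter has much larger coefficients.

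**Lemma 3.2.** *Let $a:\mathbb R^d\to\mathbb R$ be bounded and continuous with $0\le a\le e^s\,\mathbb Ea$. For a uniformly random unit vector $h$, with probability at least $1-2e^{-s}$,*
$$|\mathcal D_ha|\le\tfrac14\mathcal S_ha,\qquad\mathcal S_ha\ge\tfrac12\mathbb Ea,\qquad a_h(\pm\sigma)\le d\,\mathbb Ea.$$

We need a version for semidefinite blocks.

**Lemma 3.3.** *Let $T$ be a bounded continuous map from $\mathbb R^d$ to the symmetric matrices of order $k\le d$, with $0\preceq T\preceq\frac12e^s\,\mathbb ET$. With probability at least $1-d^{6k}e^{-s}$, we have $\pm\mathcal D_hT\preceq\frac12\mathcal S_hT$.*

*Proof.* After restricting to the range of $\mathbb ET$ and applying a congruence, we may assume $\mathbb ET=I$. Cover the unit sphere by at most $(3d^4)^k$ closed caps of radius $d^{-4}$. For each cap, let $a(x)$ be the minimum of $u^TT(x)u$ over that cap. For every $u$ in the cap,
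$$0\le u^TTu-a\le4d^{-4}\operatorname{tr}T.$$
In particular $\mathbb Ea\ge1/2$. So Lemma 3.2 applies to each of these functions, and also to $\operatorname{tr}T$. Its conclusions hold for all of them with the stated probability. In that event,
$$|\mathcal D_h(u^TTu)|\le\tfrac14\mathcal S_ha+4d^{-4}\sigma^{-2}dk\le\tfrac14\mathcal S_ha+\frac4d\le\tfrac12\mathcal S_ha\le\tfrac12\mathcal S_h(u^TTu),$$
where we used $\mathcal S_ha\ge1/4$ and $d\ge64$. ∎

### 3.3 An upper bound on the gain

We can now prove our main result.

**Theorem 3.4.** *Every surrogate of size $(k,N)$ has gain at most $Ct\log^4(2+1/t)$, where $t=(k\log n+\log N)/n$ and $C$ is an absolute constant.*

*Proof.* Let $\alpha\le1$ be the gain. Take $d=n-1$ and $s=20(k\log n+\log N)$. The claim is immediate if $n$ is bounded, if $\omega>\omega_0$, or if $\alpha<1/n$. Otherwise Lemmas 3.1 and 3.3 apply. Since $t\le\omega^2\le40t$, it suffices to prove $\alpha\le C\sigma^2$. We use $1/n\le\sigma^2$ throughout.

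*Step 1: a signed combination.* For $x\ne0$, put $\hat x=x/\|x\|$ and $Z(x)=\sum_i\chi_i(\hat x)Z_i$. Let $(h,v)$ be a uniformly random orthonormal pair, and let $g$ be standard Gaussian on $\{h,v\}^\perp$. Define
$$D=\frac1{\sigma^2}\sum_{\iota,\iota'=\pm1}\iota\iota'\,\mathbb E_gZ(\iota\sigma v+\iota'\sigma h+g),\qquad S_{v,h}=\frac12\sum_{\iota=\pm1}\mathcal S_h\big[Z(\,\cdot+\iota\sigma v)\big],$$
where $\mathcal S_h$ acts on functions on $v^\perp\cong\mathbb R^d$. The vector $D$ is symmetric in $h$ and $v$.

We have $S_{v,h}=\int Z\,d\nu_{v,h}$ for a positive measure $\nu_{v,h}$ of mass $1+\omega^4$. Under its two components, the projection of $x$ onto $\{h,v\}^\perp$ is distributed as $g$ and $\sqrt{1-\tau^2}\,g$, independently of the other two coordinates. Since $\mathbb E\|g\|^{-2}=1/(n-4)$,
$$\int n(v^T\hat x)^2\,d\nu_{v,h}\le C\sigma^2,\qquad\int n(h^T\hat x)^2\,d\nu_{v,h}\le C\omega^4(\tau^2d+1)\le C\sigma^2. \tag{5}$$

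*Step 2: feasibility for one description.* To use only finitely many descriptions, fix a finite $n^{-4}$-net of the sphere and let $\tilde v$ be the first net point nearest to $v$.

Homogenize the description of $\phi_{\tilde v}$ from Lemma 3.1. We obtain a linear space of vectors $\xi=(Z,q,u)$, where $u$ collects the auxiliary variables, and linear maps $T_1,\dots,T_N$. Let $\ell$ denote the last coordinate of $Z$. The conditions $T_j(\xi)\succeq0$ and $\ell>0$ then project onto $\{(Z,q):Z\in\hat K,\ q\ge\phi_{\tilde v}(Z)\}$. Append $\ell$ and $q$ as two more blocks of order one. Choose a feasible lift $\xi_i$ of each $(Z_i,\phi_{\tilde v}(Z_i))$, and put $\xi(x)=\sum_i\chi_i(\hat x)\xi_i$. By Lemma 3.1, the $q$-coordinate of $\xi(x)$ satisfies
$$0\le\sum_i\chi_i(\hat x)\phi_{\tilde v}(Z_i)\le16n(v^T\hat x)^2+2n^{-2}. \tag{6}$$

Let $\mathbf T$ be the direct sum of the $N+2$ blocks, restricted to the span of its ranges at the points $\xi_i$. As in optimal design [14], let $\xi^*$ maximize $\log\det\mathbf T$ over $\operatorname{conv}\{\xi_i\}$. First-order optimality gives $\operatorname{tr}(\mathbf T(\xi^*)^{-1}\mathbf T(\xi_i))\le Nk+2$. Hence $T_j(\xi_i)\preceq3Nk\,T_j(\xi^*)$ for all $i$ and $j$. Let $Z_v^*\in\mathcal C$ be the $Z$-coordinate of $\xi^*$.

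For $x\in v^\perp$ and $\iota=\pm1$, set $\xi^\iota(x)=\xi(x+\iota\sigma v)+n^{-2}\xi^*$. These functions are bounded and continuous, do not depend on $h$, and satisfy
$$0\preceq T_j(\xi^\iota)\preceq4Nkn^2\,\mathbb ET_j(\xi^\iota).$$
Condition on $v$ and apply Lemma 3.3 to all of these matrix functions. Except with probability $2(N+2)n^{6k}e^{-s}\le n^{-4}$, the vector $\xi^\circ=\sum_\iota(\iota\mathcal D_h+\frac12\mathcal S_h)\xi^\iota$ satisfies
$$0\preceq T_j(\xi^\circ)\preceq\sum_\iota\mathcal S_hT_j(\xi^\iota)\qquad(j=1,\dots,N+2).$$
Adding $(1-\omega^4)n^{-2}\xi^*$ makes the $\ell$-coordinate positive, so the resulting vector is a feasible lift. Its $q$-coordinate is at most $C\sigma^2$, by (5), (6) and $\operatorname{tr}\Phi\le2n$ on $\mathcal C$. Reading off its $Z$-coordinate, we obtain
$$D+S_{v,h}+2n^{-2}Z_v^*\in\hat K,\qquad\phi_{\tilde v}\big(D+S_{v,h}+2n^{-2}Z_v^*\big)\le C\sigma^2. \tag{7}$$

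*Step 3: one point for both descriptions.* Define
$$P=D+S_{v,h}+S_{h,v}+2n^{-2}(Z_v^*+Z_h^*),\qquad w=\frac{h+v}{\sqrt2}.$$
The vector $S_{h,v}+2n^{-2}Z_h^*$ is a nonzero nonnegative combination of the $Z_i$. By (6) and by (5) with $h$ and $v$ exchanged, $\phi_{\tilde v}$ is at most $C\sigma^2$ there. Since $\phi_{\tilde v}$ is subadditive, (7) implies $P\in\hat K$ and $\phi_{\tilde v}(P)\le C\sigma^2$.

The point $P$ is symmetric in $h$ and $v$. So with probability at least $1-2n^{-4}$, this bound holds together with $\phi_{\tilde h}(P)\le C\sigma^2$. Put $\tilde w=(\tilde h+\tilde v)/\sqrt2$. Because $M(P)\preceq\Phi(P)$ and $\Phi(P)\succeq0$, we then have
$$\tilde w^TM(P)\tilde w\le\tilde w^T\Phi(P)\tilde w\le\phi_{\tilde h}(P)+\phi_{\tilde v}(P)\le C\sigma^2.$$
For every pair $(h,v)$, linearity of $M$ gives $\|M(P)\|_2\le Cn\sigma^{-2}\le Cn^2$. This controls both the exceptional event and the replacement of $\tilde w$ by $w$. Therefore
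$$\mathbb E\,w^TM(P)w\le C\sigma^2. \tag{8}$$

*Step 4: evaluating the average.* Let $O$ be a Haar orthogonal matrix. For unit vectors $x$, the function $\bar M(x)=\mathbb E\,O^TM(Z(Ox))O$ is orthogonally equivariant. Hence
$$\bar M(x)=\beta_1nxx^T-\beta_0I$$
for constants $\beta_0,\beta_1$. Claim 3 of Lemma 3.1 gives $\beta_1-\beta_0\ge\alpha/7$. Claim 2, tested on a vector orthogonal to $x$, gives $\beta_0\ge-n^{-2}$.

Write $D+S_{v,h}+S_{h,v}=\int Z\,d\nu$. The signed measure $\nu$ rotates with $(h,v)$ and has total mass $m_0=2(1+\omega^4)\le4$. The negative terms in $D$ are supported on $w^Tx=0$, and its two positive terms on $(w^Tx)^2=2\sigma^2$. By Jensen's inequality and $\sigma\le1$,
$$J:=\int n(w^T\hat x)^2\,d\nu\ge4\,\mathbb E\frac n{2\sigma^2+\|g\|^2}\ge4.$$
Averaging over rotations now gives, for large $n$,
$$\mathbb E\int w^TM(Z(x))w\,d\nu=(\beta_1-\beta_0)J+\beta_0(J-m_0)\ge\Big(\frac\alpha7-n^{-2}\Big)J\ge\frac\alpha2.$$
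The remaining term of $P$ contributes at least $-8/n$. Comparing with (8) proves $\alpha\le C\sigma^2$. ∎

Theorems 2.3 and 3.4 have the following immediate consequences.

**Corollary 3.5.** *As $n\to\infty$, the following hold uniformly in $\rho$, $\mu$ and $\epsilon$.*

1. *If $k\log n+\log N=o(n)$, every surrogate of size $(k,N)$ has gap at least $(1-o(1))\Delta$.*
2. *For fixed $k\ge3$ and $\alpha\in(0,1/4]$, the least $N$ that allows gain at least $\alpha$ is $2^{\Theta(n)}$.*
3. *If $3\le k\le n$ and $n^3\le N\le n^{O(1)}$, the best gain is $k/n$ up to factors polylogarithmic in $n$.*

In particular, let $\theta<0$ and suppose that a surrogate as in the first claim guarantees $f^*-E\le V\le f^*$. Then its eigenvalue error must satisfy $\epsilon\le(2+o(1))\rho^2E/\theta^2$.

**Remark.** The proof uses only instances with $b=0$ and eigenvalues in $[-\mu,-\mu+2n^9\epsilon]$. If $\epsilon\le n^{-9}\mu$, Theorem 3.4 therefore holds even for surrogates restricted to $\|A\|_2\le\mu$. The cubic term enters only through $\bar f(0)=0$, $\bar f(1)=1$ and $\bar f(t)\le3t$. So Theorem 3.4 also holds for the trust region subproblem on the unit ball, where $\Delta=\epsilon/2$ and $\bar f(t)=t$.

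## 4 Conclusion

We studied convex surrogates of (CRS) with a fixed feasible region and an objective affine in the data. Within this class, the eigenvalue shift of Jiang, Yue and Zhou has asymptotically the smallest worst-case error whenever $k\log n+\log N=o(n)$, even if the conic description is chosen separately for each instance. For $k\ge3$ and $N\ge n^3$, problem (NP) attains the best possible gain up to logarithmic factors.

Two questions remain open. One is whether the logarithmic factors separating the two sides of (1) can be removed. The other is whether the same bound holds when the spectrum of $A$ is confined to an interval of length $O(\epsilon)$.

## Appendix A. Proof of Lemma 3.2

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We write $H(\nu)$ for relative entropy with respect to $\gamma$ and $\operatorname{MI}$ for mutual information. We use three classical inequalities.

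**Lemma A.1.**

1. *(Talagrand [22]) Every probability measure $\nu$ has a coupling $(x,g)$ with $\gamma$ such that $\mathbb E\|x-g\|^2\le2H(\nu)$.*
2. *(Gebelein [10]) Let $g,g'$ be jointly Gaussian standard vectors with $\mathbb Egg'^T=\tau I$, where $\tau\ge0$. Square-integrable functions satisfy $|\operatorname{Cov}(f(g),f'(g'))|\le\tau\sqrt{\operatorname{Var}f(g)\operatorname{Var}f'(g')}$.*
3. *(Beckner [2]) Let $q\ge2$, $q'=q/(q-1)$ and $\hat p(\xi)=\int e^{i\xi^Tx}p(x)\,dx$. Then $\|\hat p\|_q^q\le(2\pi)^d\big((q')^{q-1}/q\big)^{d/2}\|p\|_{q'}^q$.*

Define $P_\tau a(u)=\mathbb E\,a(\tau u+\sqrt{1-\tau^2}\,g)$. The following is a variant of the improved reverse hypercontractivity of [17] and is related to the symmetrized transport inequality of [7]. We include a short proof.

**Lemma A.2.** *Let $\nu=a\gamma$ and $\nu'$ be probability measures with finite relative entropy and means $m,m'$. For $0<\tau\le1/2$,*
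$$\int\log P_\tau a\,d\nu'\ge\frac{\tau}{1-\tau^2}m^Tm'-3\tau^2\big(H(\nu)+H(\nu')\big).$$

*Proof.* We have $P_\tau a(u)=\int\kappa(x,u)\,d\nu(x)$, where
$$\log\kappa(x,u)=\frac{2\tau x^Tu-\tau^2(\|x\|^2+\|u\|^2)}{2(1-\tau^2)}-\frac d2\log(1-\tau^2).$$
Form a Markov chain $x,g,g',u$, where $(g,g')$ is as in Lemma A.1(2), and $(x,g)$ and $(u,g')$ are Talagrand couplings for $\nu$ and $\nu'$. The Gibbs variational principle and data processing give
$$\int\log P_\tau a\,d\nu'\ge\mathbb E\log\kappa(x,u)-\operatorname{MI}(x;u)\ge\mathbb E\log\kappa(x,u)-\mathbb E\log\kappa(g,g').$$
Put $\delta=x-g$ and $\delta'=u-g'$. The Markov property gives $\mathbb E\delta^Tg'=\tau\mathbb E\delta^Tg$ and $\mathbb E\delta'^Tg=\tau\mathbb E\delta'^Tg'$. The terms linear in $\delta$ or $\delta'$ alone therefore cancel, and the right side equals
$$\frac1{1-\tau^2}\Big(\tau\,\mathbb E\delta^T\delta'-\frac{\tau^2}2\big(\mathbb E\|\delta\|^2+\mathbb E\|\delta'\|^2\big)\Big).$$
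Applying Lemma A.1(2) to the coordinates of $\mathbb E[\delta\mid g]$ and $\mathbb E[\delta'\mid g']$ gives
$$\mathbb E\delta^T\delta'\ge m^Tm'-\frac\tau2\big(\mathbb E\|\delta\|^2+\mathbb E\|\delta'\|^2\big).$$
The claim follows from Lemma A.1(1). ∎

*Proof of Lemma 3.2.* We may assume $\mathbb Ea=1$. Let $x$ have law $a\gamma$, so that $H(a\gamma)\le s$. Put $Q_h=1+\omega^4\pi_h(a)$, and let $W_h$ be the $1$-Wasserstein distance between the law of $h^Tx$ and $N(0,1)$.

*Step 1: a decomposition.* Let $\Pi$ project onto the eigenvectors of $\mathbb Exx^T$ with eigenvalue greater than $4$. Talagrand's inequality gives
$$(\mathbb E\|\Pi x\|^2)^{1/2}\le\sqrt{\operatorname{rank}\Pi}+\sqrt{2s}\le\tfrac12(\mathbb E\|\Pi x\|^2)^{1/2}+\sqrt{2s},$$
so $\mathbb E\|\Pi x\|^2\le8s$.

Let $\zeta=\Pi(x+g'')$ with an independent standard Gaussian $g''$. Let $a^\zeta\gamma$ be the conditional law of $x$ given $\zeta$, and let $m=m(\zeta)$ be its mean. Then
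$$\mathbb EH(a^\zeta\gamma)=H(a\gamma)+\operatorname{MI}(x;\zeta)\le s+\tfrac12\mathbb E\|\Pi x\|^2\le5s,$$
$$\mathbb E(x-m)(x-m)^T\preceq\mathbb E(x-\zeta)(x-\zeta)^T\preceq4I.$$
Use Talagrand's coupling conditionally on $\zeta$ to write $x=m+g+\delta$, where $g$ is standard Gaussian and $\mathbb E[\delta\mid\zeta]=0$. The matrix $\Gamma=\mathbb E\delta\delta^T$ satisfies $\operatorname{tr}\Gamma\le10s$ and $\Gamma\preceq9I$. Moreover,
$$W_h\le\mathbb E_\zeta|m^Th|+\sqrt{h^T\Gamma h}. \tag{9}$$

*Step 2: a Wasserstein bound.* Let $\Omega$ be any subset of the sphere of measure at least $e^{-s}$. In this step, take $h$ uniform on $\Omega$ and $u=Rh$ with an independent $R\sim\chi_d$. The law of $u$ has density at most $e^s$ with respect to $\gamma$. The variational principle gives
$$d\,\mathbb Eh^T\Gamma h=\mathbb Eu^T\Gamma u\le36\big(s+\log\mathbb Ee^{g^T\Gamma g/36}\big)\le36s+2\operatorname{tr}\Gamma\le56s.$$
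Thus $\mathbb E\sqrt{h^T\Gamma h}\le8\omega$.

For fixed $\zeta$, choose $u^\zeta\in\{u,-u\}$ with $m^Tu^\zeta\ge0$. Its law has density at most $2e^s$, and hence relative entropy at most $2s$. Since $a=\mathbb E_\zeta a^\zeta$, we have $2\pi_h(a)\ge\mathbb E_{\zeta,R}P_\tau a^\zeta(u^\zeta)$. Jensen's inequality, Lemma A.2 and $\mathbb ER\ge\sqrt d/2$ give
$$\mathbb E\log(2\pi_h(a))\ge\frac{\sqrt L}{2\omega}\,\mathbb E|m^Th|-21L.$$
Also $\log(2\pi_h(a))\le4L+2\omega^4\pi_h(a)$. Hence $\mathbb E|m^Th|\le50\omega\sqrt L\,\mathbb EQ_h$, and (9) gives $\mathbb EW_h\le58\omega\sqrt L\,\mathbb EQ_h$.

Since $\Omega$ was arbitrary, the inequality
$$W_h\le58\,\omega\sqrt L\,Q_h \tag{10}$$
fails on a set of directions of measure less than $e^{-s}$.

*Step 3: Fourier decay.* Let $p$ be the Lebesgue density of $x$, and take $q=d/L\ge2$. We have $\|p\|_{q'}^q\le\|p\|_\infty\le e^s(2\pi)^{-d/2}$ and $(q')^{q-1}\le e$. Lemma A.1(3) gives $\|\hat p\|_q^q\le e^s(2\pi e/q)^{d/2}$.

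The unit sphere has area at least $(4/d)^{d/2}$. By polar coordinates and Markov's inequality, outside a set of directions of measure $e^{-s}$,
$$\int_0^\infty|\hat p(th)|^q\,t^d\,\frac{dt}t\le e^{2s}(\pi eL/2)^{d/2}\le(3\sqrt L)^d.$$
Put $\Theta=3e\sqrt L$. Hölder's inequality with respect to $dt/t$, together with $L\ge3$, gives
$$\int_\Theta^\infty t\,|\hat p(th)|\,dt\le(3\sqrt L)^L\,\Theta^{2-L}=\omega\Theta^2. \tag{11}$$

*Step 4: pointwise bounds.* Fix $h$ satisfying (10) and (11). For $|t|\le\Theta$, use $|\hat p(th)-e^{-t^2/2}|\le|t|W_h$. For $|t|>\Theta$, use (11) and $e^{-\Theta^2/2}\le\omega$. This gives
$$\int_{\mathbb R}(1+|t|)\,\big|\hat p(th)-e^{-t^2/2}\big|\,dt\le C\omega L^2Q_h.$$
The continuous density of $h^Tx$ is $a_h$ times the standard normal density. By Fourier inversion, $a_h$ is continuously differentiable, and
$$|a_h-1|+|a_h'|\le C_1\omega L^2Q_h\quad\text{on }[-1,1]$$
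for an absolute constant $C_1\ge1$.

Choose $C_0=16C_1$, so that the right side is $\sigma Q_h/16$. Then $\mathcal S_ha\ge Q_h/2\ge1/2$ and $|\mathcal D_ha|\le Q_h/8$, which proves the first two assertions. Finally, $|\hat p|\le1$, (11) and Fourier inversion give $a_h(\pm\sigma)\le CL$. This is at most $\omega^{-2}\le d$ when $\omega_0$ is small enough. ∎
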